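# Free-rider Attacks on Arbitrary Federated Learning Protocols

Claude

*Autonomous unpublished manuscript*

## Abstract

A free-rider joins a federation without data in order to leave with the trained model. Known attacks rely on the server broadcasting its parameters. This suggests a remedy: send the clients only masked, compressed or decoy information. We establish the limits of all such remedies. Consider any interactive protocol that accurately optimizes the pooled loss, and in which a client uploads, or merely reveals, at most $B$ bits. A free-rider that runs the honest program on random synthetic data can locate the model from its own transcript, whatever the fair clients hold. For smooth losses in dimension $d$, it obtains a list of $O(B/d)$ candidates, one of which is close to the model of the fair clients. We determine the optimal list size up to a constant. For least squares, it obtains a subspace of dimension $O(B/d)$ that nearly contains the trained model. For two-layer ReLU networks, it obtains $O(B/d)$ directions that approximate every hidden neuron. The attacker cannot be distinguished from an honest client holding the same data. Its decoder need not be efficient, so any stronger secrecy in such a protocol must be computational.

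## 1 Introduction

Federated learning trains a model on data that stay with their owners. When the model is valuable, its provider has a second goal besides data privacy: joining the training should not be a way of acquiring the result for free.

Lin et al. (2019) introduced free-riders, which submit fabricated updates. Fraboni, Vidal and Lorenzi (2021) gave the first theoretical analysis. In a quadratic model of FedAvg and FedProx, a client that returns the received parameters, possibly with noise, obtains in expectation the model of the fair clients. They asked for optimal disguises and defences, and for an analysis of other aggregation schemes. Later work has mostly proposed detectors and evaluated them against particular attacks (Recasens et al., 2024; Nakamura, 2026; Guo et al., 2026).

These attacks all take the broadcast of the model for granted, but a server is free to conceal its iterates. Kairouz et al. (2021, Section 4.3.3) discuss doing so with trusted hardware or homomorphic encryption. Without these tools, the closest theory is private sequential learning (Tsitsiklis et al., 2018; Xu, 2018) and learner-private convex optimization (Xu et al., 2021). There, a learner submits query points and hides the minimizer among decoys, and tight bounds are given for one-dimensional and separable problems. These bounds rely on visible query points and on a rich class of losses. They do not apply to masks, sketches, secret shares or other encoded messages, nor to classes such as least squares, where distant gradients determine the minimizer.

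This work treats arbitrary protocols. We show that a federation cannot both keep a client's data local and keep the model from that client in the information-theoretic sense, even if the client's data are synthetic. To our knowledge, this is the first free-riding guarantee that places no restriction on the form of the messages or on the server's algorithm.

The reason is as follows. At a stationary point of the pooled loss, the client's gradient cancels that of the other participants. The federation therefore knows the client's gradient at the final model. It cannot know this gradient at many unrelated places without learning much of the client's data. The client can work out *where its own messages have given its gradient away*, and the model must be there. This reasoning descends from the lower bound for single-server private information retrieval (Chor et al., 1998) and its weakly private refinement (Lin et al., 2021). Here the database is the gradient field of a loss. Its entries are strongly dependent, and their dependence determines what the free-rider obtains.

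Section 2.2 explains the limits of plain free-riding, and Section 2.3 gives the general attack. We apply it to smooth losses in Section 2.4, to least squares in Section 2.5, and to neural networks in Section 2.6. The proofs are in the Appendix.

## 2 Methods

We fix a failure probability $\delta\in(0,1)$. Positive constants $C,c$ depend only on $\delta$ and may change from line to line. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

### 2.1 Federated learning through an arbitrary protocol

We single out one client, whose private input $Z$ defines a loss $G$. A coalition of free-riders counts as one client. Its aggregation weight is $w\in(0,1)$, which in FedAvg is its share of the declared samples. If $F$ is the average loss of the fair clients, the pooled loss is

$$\mathcal L=(1-w)F+wG .$$

The server and the fair clients together form the *federation*. The function $F$ is fixed and arbitrary, and we only need its gradient to be defined.

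In a *protocol*, the client and the federation exchange finitely many finite bit strings. Each message may depend in any way on the sender's input, its private randomness and the previous messages. Keys and common random seeds count as a first message from the federation. We denote the transcript by $\Pi$. At the end, the federation aborts or privately outputs a model $\hat\theta$ with rational coordinates. A run is *$\varepsilon$-accurate* if it produces an output with

$$|\nabla\mathcal L(\hat\theta)|\le\varepsilon. \tag{1}$$

Throughout, $\eta=\varepsilon/w$.

The protocol has *leakage at most $B$*, where $B\ge1$, if $I(Z;\Pi)\le B$ nats for the law of $Z$ under consideration. This holds for every law if the client uploads at most $B$ bits in prefix-free messages. Indeed, in the chain rule the federation's messages contribute zero, and each client message contributes at most its expected length. For $T$ uploads of $O(d)$ bits each, $B/d=O(T)$. The download is unrestricted.

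This setting includes finite-precision FedAvg and FedProx, masked or noisy broadcasts, decoy rounds, secure aggregation, multiparty computation, and any rule for expelling clients.

### 2.2 Plain free-riding

Returning the received parameters amounts to training honestly on the loss $G_0=0$. A fixed loss of this kind suffices against protocols that evaluate losses in the clear. The following observation is a variant of the local modification argument of Xu et al. (2021).

**Proposition 1 (Plain free-riding).** *Suppose that the client's program reads its loss only by evaluating it and its derivatives at points. Let $(1-w)F+wG_0$ be $\tau$-strongly convex with stationary point $\theta_0$. Suppose that the protocol is $\varepsilon$-accurate with probability at least $1-\delta$ for each $G$ with $\|\nabla^2(G-G_0)\|\le\lambda$. Then, with probability at least $1-2\delta$, the program run on $G_0$ evaluates it within distance $C\eta/\lambda+2\varepsilon/\tau$ of $\theta_0$.*

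A general protocol defeats this attack with one bit: it asks whether the client's loss equals $G_0$ and, if so, sends nothing more. The free-rider therefore needs a random disguise.

### 2.3 Formalizing free-riding with synthetic data

The free-rider draws $Z$ from a law $\mu$ and runs the honest program on it. Its behaviour is exactly that of an honest client holding $Z$. Any detector therefore flags it with the same probability as it flags such a client.

Let $a(\pi,z)$ be the probability that the client's program, given input $z$ and the federation's messages in $\pi$, sends the client's messages in $\pi$. Define the probability measure

$$\mu_\pi(dz)\propto a(\pi,z)\,\mu(dz).$$

Computing it requires no knowledge of $F$ or of the server's algorithm.

Let $\Omega$ be an enumerated countable set of *locations*. To each $\omega\in\Omega$ attach a vector $g_\omega(Z)$. A *claim* is a pair $(\omega,v)$, and it is *correct* if $|g_\omega(Z)-v|\le\eta$. The basic example is $g_\theta=\nabla G(\theta)$, for which (1) says exactly that the claim

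$$\Big(\hat\theta,\ -\tfrac{1-w}{w}\nabla F(\hat\theta)\Big) \tag{2}$$

is correct. Each application also specifies when a location is *far* from a finite sequence of locations.

> **Algorithm 1: Free-riding in an arbitrary protocol**
>
> **Input:** the law $\mu$, the vectors $g_\omega$, the rule "far", an integer $k$.
>
> 1. Draw $Z\sim\mu$, run the honest program on $Z$, and record $\Pi$.
> 2. Form the set of exposed locations
> $$S_\Pi=\{\omega:\ \mu_\Pi(|g_\omega-v|\le\eta)>\delta/2\ \text{ for some }v\}.$$
> 3. Start from the empty sequence. As long as $S_\Pi$ contains a location far from the current sequence, append the first such location.
> 4. If the length reaches $k$, stop and return the empty sequence. Otherwise return the final sequence.

Call $\omega_1,\dots,\omega_k$ *$p$-unpredictable* if, for all $v_1,\dots,v_k$ and all $J\subseteq\{1,\dots,k\}$,

$$\mu\big(|g_{\omega_j}-v_j|\le\eta\ \text{ for all }j\in J\big)\le4p^{|J|}. \tag{3}$$

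This is a property of the synthetic data alone.

**Theorem 1 (Decoding the transcript).** *Let $0<p\le(\delta/6)^2$ and set*

$$\kappa=\frac{16B}{\delta^2\ln(1/p)},\qquad k=\lfloor\kappa\rfloor+1 .$$

*Suppose that every sequence of $k$ locations, each far from its predecessors, is $p$-unpredictable. Consider any $F$, any protocol with leakage at most $B$, and any finite family of claims determined by $(F,\hat\theta)$. Then Algorithm 1 returns at most $\kappa$ locations, and*

$$\mathbb P\big[\text{all claims are correct, and some claimed location is far from the returned sequence}\big]\le\delta .$$

The results below have the same form, and do not assume that the protocol works. If a protocol is accurate with probability at least $1-\delta'$ for an honest client holding $Z$, then the attack succeeds with probability at least $1-\delta-\delta'$.

### 2.4 Smooth losses

Here the parameters and the output lie in the unit ball $\Theta\subset\mathbb R^d$. The free-rider takes any differentiable loss $G_0$ and adds a small random perturbation.

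**Theorem 2 (Disguised free-riding).** *Let $\lambda>0$ and $0<R\le1$. Set*

$$\Lambda=\ln\Big(3+\frac{Bd\lambda}{\eta}\Big),\qquad Q=\frac{\lambda R}{\eta\Lambda},$$

*and assume $Q\ge C$. There is a random function $H$, a sum of $\mathrm{poly}(B,d,Q)$ sinusoids, that always satisfies*

$$|\nabla H|\le\lambda R,\qquad\|\nabla^2H\|\le\lambda\qquad\text{on }\Theta, \tag{4}$$

*and has the following property. For every $F$, every $G_0$ and every protocol with leakage at most $B$, a free-rider with loss $G_0+H$ obtains a list $\mathcal C$ such that*

$$\#\mathcal C\le\frac{CB}{d\ln Q},\qquad \mathbb P\big[\text{the run is }\varepsilon\text{-accurate and }\operatorname{dist}(\hat\theta,\mathcal C)>R\big]\le\delta .$$

The radius can be as small as $C\Lambda\varepsilon/(w\lambda)$, which depends only logarithmically on the dimension.

The freedom in $G_0$ matters for defences that screen clients by similarity. Suppose that the free-rider can write down one loss, perhaps from a public model, such that the protocol accurately serves all its perturbations of the form (4). Then the tolerance $\lambda$ of the screening only rescales the error of the attack.

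The goal set by Fraboni et al. is to obtain the model of the *fair* clients, so the disguise should also leave the solution in place.

**Corollary 1 (The model of the fair clients).** *In each case below, assume that $\varepsilon$ is small enough for $R\le1$. Theorem 2 then holds with a list of at most $CB/d$ points.*

1. *Take $G_0=0$, $\lambda=1$ and $R=C\Lambda\varepsilon/w$. Every accurate run satisfies $(1-w)|\nabla F(\hat\theta)|\le C\Lambda\varepsilon$.*
2. *Take $\lambda=\sqrt\varepsilon/w$, $G_0=\lambda|\theta|^2$ and $R=C\Lambda\sqrt\varepsilon$. Then $\lambda I\preceq\nabla^2G\preceq3\lambda I$, and every accurate run satisfies $(1-w)|\nabla F(\hat\theta)|\le4\sqrt\varepsilon$.*

Suppose that $F$ is strongly convex with a stationary point in $\Theta$, and regard $w$ and the convexity constant as fixed. The list then locates the minimizer of $F$ within $\tilde O(\varepsilon)$. If the protocol accepts only convex client losses, the error is $\tilde O(\sqrt\varepsilon)$.

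A list is unavoidable because the server can use decoys, as in private sequential learning.

**Proposition 2 (Optimal list size).** *Let $w=1/2$, let $R$ be rational, and assume $0<\varepsilon\le R/2$ and $36kR\le1$. There is a protocol with an upload of at most*

$$Cd\big(\ln(1/\varepsilon)+k\ln(R/\varepsilon)\big)$$

*bits that is $\varepsilon$-accurate whenever $F=\frac12|\theta-b|^2$ with $b$ rational and $|b|\le\frac14$, and $|\nabla G|\le\frac14$, $\|\nabla^2G\|\le\frac12$ on $\Theta$. If a free-rider runs it on a random loss of this kind and outputs $l$ points, then for some $b$ its list is within $R$ of $\hat\theta$ with probability at most $l/k$.*

Take $G_0=0$ and $\lambda=1/4$. When $k\ge\ln(1/\varepsilon)$ and $R/\varepsilon\ge C\Lambda^2$, Theorem 2 defeats this protocol with $O(k)$ candidates. In this range the optimal list size is therefore of order $B/(d\ln(R/\varepsilon))$, and no encoding of the messages improves on decoys by more than a constant factor.

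### 2.5 Least squares

A protocol may accept only losses that come from a dataset for a given model. The perturbation of Theorem 2 is then unavailable, but an ordinary random dataset can replace it. From now on,

$$G(\theta)=\frac1{2M}\sum_{i=1}^M\big(f_\theta(x_i)-y_i\big)^2,$$

and $\xi_1,\dots,\xi_M$ are independent standard Gaussian variables, independent of the inputs.

**Theorem 3 (Least squares).** *Let $f_\theta(x)=\langle\theta,x\rangle$ and $M>d\ge2$. The free-rider chooses any $\beta\in\mathbb R^d$ and $\sigma\ge0$, draws independent $x_i\sim\mathcal N(0,I_d)$, and sets $y_i=\langle\beta,x_i\rangle+\sigma\xi_i$. For every $F$ and every protocol with leakage at most $B$, it obtains an affine subspace $V$ such that*

$$\dim V\le\frac{CB}d,\qquad\mathbb P\Big[\text{the run is }\varepsilon\text{-accurate and }\operatorname{dist}(\hat\theta,V)>C\sqrt{\tfrac Md}\,\frac\varepsilon w\Big]\le\delta .$$

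With $M=2d$, the error is $O(\varepsilon/w)$. Suppose that the provider serves the model through an interface with a query limit, the scenario that motivates Fraboni et al. Then $O(B/d)$ queries, instead of $d$, give the free-rider the projection of $\hat\theta$ on $V$.

The theorem remains informative until $B$ is of order $d^2$. At that point, up to a logarithmic factor for precision, clients can upload their normal equations and receive nothing.

### 2.6 Neural networks

Consider a network of any width with inputs in $\mathbb R^d$, $d\ge2$:

$$f_\theta(x)=\sum_sc_s\max\{\langle u_s,x\rangle,0\}.$$

Derivatives at kinks are those returned by backpropagation. A neuron is *live* if $c_s\ne0$ and $u_s\ne0$. We measure accuracy in a way that is invariant under the rescaling $(c_s,u_s)\mapsto(c_s/t,tu_s)$, $t>0$:

$$|\nabla_{u_s}\mathcal L(\hat\theta)|\le\varepsilon|c_s|\quad\text{for every live neuron of }\hat\theta. \tag{5}$$

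The distance between two lines through the origin is the sine of their angle.

**Theorem 4 (Hidden neurons).** *Let $\rho\in(0,1)$ and $\bar\rho=\rho/\sqrt{\ln(2+B)}$, and suppose that*

$$\frac{C(B+d)}{\bar\rho}\le M\le\frac{\bar\rho\,d}{C\eta^2}. \tag{6}$$

*The free-rider draws independent $x_i\sim\mathcal N(0,I_d)$ and sets $y_i=f_0(x_i)+\xi_i$, for any measurable function $f_0$. For every $F$ and every protocol with leakage at most $B$, it obtains at most $CB/d$ lines such that*

$$\mathbb P\big[\text{(5) holds, and the line of some live neuron is farther than }\rho\text{ from all of them}\big]\le\delta .$$

An admissible $M$ exists once $\rho\ge C(\varepsilon/w)\sqrt{(1+B/d)\ln(2+B)}$. The upper limit in (6) says that the optimization error is small compared with the sampling noise $\sqrt{d/M}$ of the client's gradient. Taking both orientations of each line gives a dictionary for the whole hidden layer, over which fitting the network is a linear regression.

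A weaker conclusion holds for every architecture and every set of inputs. Write $\|\psi\|_M^2=\frac1M\sum_i\psi(x_i)^2$.

**Theorem 5 (Arbitrary architectures).** *Fix any model $f_\theta$, any inputs $x_1,\dots,x_M$ and any $f_0$, and set $y_i=f_0(x_i)+\xi_i$. For every $F$ and every protocol with leakage at most $B$, the free-rider obtains a linear space $V$ of functions on these inputs, with $\dim V\le CB$, such that*

$$\mathbb P\big[\text{the run is }\varepsilon\text{-accurate and }\operatorname{dist}_{\|\cdot\|_M}(\partial_sf_{\hat\theta},V)>C\eta\sqrt M\text{ for some parameter }s\big]\le\delta .$$

This is informative when $B\ll M\ll\eta^{-2}$. If the output layer is linear, the derivatives $\partial_sf_{\hat\theta}$ include all the features of the last hidden layer.

## 3 Conclusion and discussion

Free-riding does not depend on the broadcast of the global model. It follows from two basic properties of federated learning: the pooled loss is optimized accurately, and a client reveals only a limited amount about its data. A provider that wants more secrecy than our theorems allow has three options:

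- Collect far more information from each client, directly or inside trusted hardware.
- Deny accurate service to the synthetic datasets above, and hence to honest clients that hold such data.
- Rely on limits on the free-rider's computation.

The last option is real. Algorithm 1 may take exponential time, and homomorphic encryption lets a client return encrypted gradients at encrypted parameters. An efficient decoder for all protocols should therefore not be expected.

Several questions remain. Theorems 3 to 5 concern the trained model, which includes the influence of the synthetic data, and only Corollary 1 controls that influence. We have not shown that the rate $\sqrt\varepsilon$ for convex disguises is optimal. Theorems 3 and 4 use Gaussian synthetic inputs, and for deep networks we recover a feature space but not individual neurons.

## A Complete Proofs for the General Attack

### A.1 Proof of Proposition 1

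Let $\chi$ be a smooth radial function equal to $1$ on the ball of radius $1/2$ and to $0$ outside the unit ball, with first and second derivatives bounded by absolute constants. Set

$$H(\theta)=3\eta\langle e_1,\theta-\theta_0\rangle\,\chi\big((\theta-\theta_0)/R\big).$$

Then $\|\nabla^2H\|\le C\eta/R\le\lambda$ for $R=C\eta/\lambda+2\varepsilon/\tau$.

Run the protocol on $G_0$ and on $G_0+H$ with the same randomness. If the first run makes no evaluation within $R$ of $\theta_0$, the two runs coincide. An output that is accurate for $G_0$ lies within $\varepsilon/\tau\le R/2$ of $\theta_0$. There $w|\nabla H|=3\varepsilon$, so it is not accurate for $G_0+H$. Hence one of the two runs is inaccurate, which has probability at most $2\delta$. ∎

### A.2 Proof of Theorem 1

**Conditional law of the data.** Each side produces its messages from its own input, its own randomness and the previous messages. This gives the usual product structure of protocols (Bar-Yossef et al., 2004):

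$$\mathbb P[\Pi=\pi,\hat\theta=\theta\mid Z=z]=a(\pi,z)\,b(\pi,\theta),$$

where $b$ does not depend on $z$. The law of $Z$ is therefore $\mu_\Pi$, both given $\Pi$ and given $(\Pi,\hat\theta)$.

**Correct claims are exposed.** Let $\alpha=\delta/2$. The pair $(\Pi,\hat\theta)$ determines $S_\Pi$ and the claims. If some claimed location is outside $S_\Pi$, the first such claim is correct with conditional probability at most $\alpha$. Thus

$$\mathbb P[\text{all claims are correct and some claimed location is outside }S_\Pi]\le\alpha. \tag{7}$$

**Few locations are exposed.** We have $\mathbb E\,\mathrm{KL}(\mu_\Pi\|\mu)=I(Z;\Pi)\le B$. By Markov's inequality, $\mathrm{KL}(\mu_\Pi\|\mu)\le B/\alpha$ with probability at least $1-\alpha$.

Fix such a transcript $\pi$, and suppose that the algorithm reaches $k$ locations. Let $v_j$ witness $\omega_j\in S_\pi$, and define

$$E_j=\{|g_{\omega_j}-v_j|\le\eta\},\qquad N=\sum_{j\le k}\mathbf 1_{E_j},\qquad t=\ln(\alpha/p)>0.$$

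Expanding $e^{tN}=\prod_j(1+(e^t-1)\mathbf 1_{E_j})$ and using (3) gives

$$\mathbb E_\mu e^{tN}\le4(1+e^tp)^k\le4e^{\alpha k}.$$

The Donsker–Varadhan inequality states that $\mathbb E_\nu f\le\mathrm{KL}(\nu\|\mu)+\ln\mathbb E_\mu e^f$ for bounded $f$. Hence

$$t\alpha k\le\mathbb E_{\mu_\pi}[tN]\le B/\alpha+\ln4+\alpha k .$$

Now $\ln4\le B/\alpha$, and $t-1\ge\frac12\ln(1/p)$ because $\sqrt p\le\alpha/e$. It follows that

$$k\le\frac{4B}{\alpha^2\ln(1/p)}=\kappa,$$

a contradiction.

With probability at least $1-\alpha$, the algorithm therefore stops because no location of $S_\Pi$ is far from its sequence. Together with (7), this proves the theorem. ∎

### A.3 A small-ball estimate

Theorems 2 and 4 need (3) with probabilities exponentially small in $|J|d$. The next lemma obtains them from second moments alone. It tracks a determinant under rank-one updates, as in the elliptical potential argument from linear bandits.

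**Lemma 1.** *Let $\Phi_1,\dots,\Phi_m$ be i.i.d. in $\mathbb R^n$ with $\mathbb E[\Phi\Phi^\top\mathbf 1_{|\Phi|^2\le K}]\succeq\gamma I$, where $\gamma>0$. Let $v$ be a random vector, and let $\xi\sim\mathcal N(0,I_m)$ be independent of $(\Phi_1,\dots,\Phi_m,v)$. If $A\ge1$ and $m\ge4A^2K/\gamma$, then*

$$\mathbb P\Big[\Big|\frac1{\sqrt m}\sum_i\xi_i\Phi_i-v\Big|^2\le\frac{\gamma n}{4A^2}\Big]\le2\Big(\frac eA\Big)^{n/2}.$$

*Proof.* Let $t=4A^2/(m\gamma)\le1/K$ and $Y=\sum_i\xi_i\Phi_i$. The event is $t|Y-\sqrt m\,v|^2\le n$. Given the $\Phi_i$ and $v$, the vector $Y$ is centred Gaussian with covariance $\sum_i\Phi_i\Phi_i^\top$. The probability is therefore at most

$$e^{n/2}\,\mathbb E\,e^{-t|Y-\sqrt mv|^2/2}\le e^{n/2}\,\mathbb E\det\Big(I+t\sum_i\Phi_i\Phi_i^\top\Big)^{-1/2}.$$

Replace each $\Phi_i$ by $\Phi_i\mathbf 1_{|\Phi_i|^2\le K}$, which can only increase the right side. Let $\Sigma_j=I+t\sum_{i\le j}\Phi_i\Phi_i^\top$ and $D_j=\det\Sigma_j$. Then

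$$D_{j+1}=D_j(1+X_j),\qquad X_j=t\,\Phi_{j+1}^\top\Sigma_j^{-1}\Phi_{j+1}\in[0,1].$$

If $D_j\le A^n$, the arithmetic–geometric mean inequality gives $\operatorname{tr}\Sigma_j^{-1}\ge n/A$. In that case

$$\mathbb E[X_j\mid\Phi_1,\dots,\Phi_j]\ge t\gamma n/A=4An/m .$$

Since $D_j$ is nondecreasing and $(1+x)^{-1/2}\le1-x/4$ on $[0,1]$,

$$\mathbb E\big[D_{j+1}^{-1/2}\mathbf 1_{D_{j+1}\le A^n}\big]\le e^{-An/m}\,\mathbb E\big[D_j^{-1/2}\mathbf 1_{D_j\le A^n}\big].$$

Iterating, and treating the event $D_m>A^n$ separately, gives $\mathbb E D_m^{-1/2}\le e^{-An}+A^{-n/2}\le2A^{-n/2}$. ∎

## B Complete Proofs for Smooth Losses

### B.1 Proof of Theorem 2

The locations are the rational points of $\Theta$, with $g_\theta=\nabla G(\theta)$ and claim (2). A point is far from a sequence if it is at distance more than $R$ from each of its terms.

**Parameters.** Let $A=Q/C_1$, where $C_1\ge1$ is fixed at the end of the proof, and let $p=(e/A)^{d/2}$. For $Q$ large enough, $A/e\ge\max\{(6/\delta)^4,\sqrt Q\}$. Then $p\le(\delta/6)^2$, and the quantities of Theorem 1 satisfy

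$$\kappa\le\frac{64B}{\delta^2d\ln Q},\qquad k\le\frac{17B}{\delta^2}.$$

Set

$$r=\frac R{2\sqrt{\ln(8k)}},\qquad h=A\eta\sqrt{32/d},\qquad m=\lceil768A^2k^2d^4\rceil .$$

Using random Fourier features (Rahimi and Recht, 2007), define

$$H(\theta)=\frac{hr}{\sqrt m}\sum_{i=1}^m\xi_i\sin\big(\langle a_i,\theta\rangle/r+\varphi_i\big).$$

Here $\xi_i\sim\mathcal N(0,1)$, $a_i\sim\mathcal N(0,I_d)$, $\varphi_i$ is uniform on $[0,2\pi]$, and all are independent.

**Unpredictability.** Let $\theta_1,\dots,\theta_l$, with $l\le k$, have mutual distances greater than $R$. The stacked gradients of $H$ at these points equal $hm^{-1/2}\sum_i\xi_i\Phi_i$, where the $\Phi_i$ are i.i.d. copies of

$$\Phi=\big(a\cos(\langle a,\theta_j\rangle/r+\varphi)\big)_{j\le l}\in\mathbb R^{ld}.$$

With $z=(\theta_j-\theta_{j'})/r$, block $(j,j')$ of $\mathbb E\Phi\Phi^\top$ is

$$\tfrac12\,\mathbb E[aa^\top\cos\langle a,z\rangle]=\tfrac12(I-zz^\top)e^{-|z|^2/2}.$$

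The diagonal blocks equal $I/2$. Off the diagonal, $|z|^2>4\ln(8k)$. Since $1+x\le4e^{x/4}$, these blocks have norm at most $2e^{-|z|^2/4}\le1/(4k)$. Hence $\mathbb E\Phi\Phi^\top\succeq I/4$.

For $K=24k^2d^2$,

$$\mathbb E\big[|\Phi|^2\mathbf 1_{|\Phi|^2>K}\big]\le k^2\,\mathbb E|a|^4/K\le1/8 .$$

Lemma 1 therefore applies with $\gamma=1/8$ and $n=ld$. Since $l\eta^2/h^2=\gamma n/(4A^2)$, for any $v_1,\dots,v_l$ we obtain

$$\mathbb P\big[|\nabla G(\theta_j)-v_j|\le\eta\text{ for all }j\le l\big]\le2p^l. \tag{8}$$

**Size of the perturbation.** We have $\mathbb E|a|^8\le105d^4$ and $m\ge840d^4$. By Chebyshev's inequality, with probability at least $7/8$ the tensor $\frac1m\sum_ia_i^{\otimes4}$ is within $1$ of its mean in Frobenius norm. On this event,

$$\frac1m\sum_i\langle a_i,v\rangle^4\le4\ \text{ for all }v\in\Theta,\qquad\text{and so}\qquad\max_i|a_i|^4\le4m. \tag{9}$$

Also, $\sum_i\xi_i^2\le8m$ with probability at least $7/8$.

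Consider, on $\Theta\times\Theta$, the two processes

$$\langle\nabla H(\theta),v\rangle/h\qquad\text{and}\qquad r\,v^\top\nabla^2H(\theta)v/h .$$

Given frequencies and phases satisfying (9), both are centred Gaussian with variances at most $4$. If also $\sum_i\xi_i^2\le8m$, differentiation shows that both are Lipschitz with constant $K'=24m^{5/4}/r$.

The set $\Theta\times\Theta$ has a $1/K'$-net with at most $(6K')^{2d}$ points. Apply a Gaussian union bound on this net, with failure probability $1/8$. With overall probability at least $5/8$, both processes are then bounded everywhere by $C\sqrt{d\ln(6K')}$.

The numbers $B$, $d$, $1/R$ and $A$ are all at most $e^\Lambda$. Hence $\ln(8k)$ and $\ln(6K')$ are at most $C\Lambda$, with $C$ independent of $C_1$. On the event just described,

$$|\nabla H|\le C_2A\eta\Lambda,\qquad\|\nabla^2H\|\le C_2A\eta\Lambda/R,$$

where $C_2\ge1$ is independent of $C_1$. Choosing $C_1=C_2$ gives (4).

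**Conclusion.** Let $\mu$ be the law of the coefficients of $H$ conditioned on (4). This event has probability at least $1/2$, so (8) implies (3). Theorem 1 completes the proof. ∎

### B.2 Proof of Corollary 1

In both cases $R$ is chosen so that $Q$ equals the constant required in Theorem 2. An accurate run satisfies

$$(1-w)|\nabla F(\hat\theta)|\le\varepsilon+w|\nabla G(\hat\theta)|.$$

In the first case, $w|\nabla G|\le wR=C\Lambda\varepsilon$. In the second, $w|\nabla G|\le w(2\lambda+\lambda R)\le3\sqrt\varepsilon$, and $\varepsilon\le\sqrt\varepsilon$. The Hessian bounds follow from (4). ∎

### B.3 Proof of Proposition 2

For $|b|\le1/2$, the map $\theta\mapsto b-\nabla G(\theta)$ is a $\frac12$-contraction of $\Theta$ into the ball of radius $3/4$. Its fixed point $\theta(b)$ is the stationary point of $\mathcal L$, and

$$\tfrac23|b-b'|\le|\theta(b)-\theta(b')|\le2|b-b'| .$$

**The protocol.** Consider progressions $b_j=b_0+9jRe_1$, $0\le j<k$, in which the first coordinate of $b_0$ lies in $[0,9R)+9kR\,\mathbb Z$. Exactly one of them contains $b$, and the server sends it. All its points have norm at most $1/2$.

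The client returns rational points $\hat\theta_j$ within $\varepsilon$ of $\theta(b_j)$. Using fixed nets, the first costs $Cd\ln(1/\varepsilon)$ bits. Each later one costs $Cd\ln(R/\varepsilon)$ bits, because $|\theta(b_{j+1})-\hat\theta_j|\le19R$. The server outputs the point that corresponds to $b$. This is accurate because $\|\nabla^2\mathcal L\|\le3/4$.

**Secrecy.** Draw $b$ uniformly from $\{9jRe_1:0\le j<k\}$. The server's message is the same in all $k$ cases, so the client's view is independent of $b$. The points $\hat\theta_j$ have mutual distances at least $6R-2\varepsilon>2R$. Each listed point is therefore within $R$ of at most one of them. The success probability averaged over $b$ is at most $l/k$, so the same bound holds for some $b$. ∎

## C Complete Proofs for Least Squares and Neural Networks

### C.1 Proof of Theorem 3

We use three standard facts.

- *Bartlett decomposition* (Muirhead, 1982). A standard $d\times d$ Wishart matrix with $n\ge d$ degrees of freedom equals $TT^\top$, where $T$ is lower triangular with independent entries, $T_{jj}^2\sim\chi^2_{n-j+1}$, and $T_{ij}\sim\mathcal N(0,1)$ for $i>j$.
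- *Anderson's inequality.* Among balls of a given radius, the one centred at the origin has the largest standard Gaussian measure.
- *Chernoff bound.* $\mathbb P[\chi_n^2\le n/A]\le(e/A)^{n/2}$ for $A\ge1$.

**Parameters.** Set

$$A=16e(6/\delta)^8,\qquad p=(\delta/6)^{2d},\qquad R=2A\eta\sqrt{M/d}.$$

Then $\kappa\le CB/d$. If $k>d/2$, then $k\ge2$, so $d<2k\le4\kappa$ and we may take $V=\mathbb R^d$. Assume from now on that $k\le d/2$.

Use rational locations, $g_\theta=\nabla G(\theta)$ and claim (2). A point is far from a sequence if its distance to the affine hull of $\beta$ and that sequence exceeds $R$. The space $V$ is this affine hull for the returned sequence. It remains to check (3).

**Reduction to a Wishart matrix.** Let $X$ have rows $x_i^\top$. Then

$$M\nabla G(\theta)=X^\top X(\theta-\beta)-\sigma X^\top\xi .$$

Condition on $\xi$, and rotate $\mathbb R^M$ so that $\xi$ is a multiple of $e_1$. Condition also on the first row of the rotated matrix. Then $M\nabla G(\theta)$ equals $W(\theta-\beta)$ plus a fixed function of $\theta$, where $W$ is Wishart with $M-1$ degrees of freedom.

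**Unpredictability.** If each term of a sequence is far from its predecessors, the same holds for every subsequence. Take such a subsequence, of length $l\le k$, and write $z_j=\theta_j-\beta$. By rotation invariance of $W$, we may assume that $z_j\in\operatorname{span}(e_1,\dots,e_j)$ and that its $j$-th coordinate satisfies $|z_{jj}|>R$.

Write $W=TT^\top$. The vector $Wz_j$ is determined by the first $j$ columns of $T$. Given the first $j-1$ columns, its last $d-j$ coordinates equal a fixed vector plus $z_{jj}T_{jj}\zeta$. Here $\zeta\sim\mathcal N(0,I_{d-j})$ and $T_{jj}^2\sim\chi^2_{M-j}$ are independent.

By Anderson's inequality, the conditional probability that $|\nabla G(\theta_j)-v_j|\le\eta$ is at most

$$\mathbb P\Big[T_{jj}^2|\zeta|^2\le\frac{Md}{4A^2}\Big]\le\mathbb P\Big[\chi^2_{M-j}\le\frac{M-j}A\Big]+\mathbb P\Big[\chi^2_{d-j}\le\frac{d-j}A\Big]\le2\Big(\frac eA\Big)^{d/4}\le p .$$

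We used $M-j\ge M/2$ and $d-j\ge d/2$. Multiplying over $j$ gives (3), and Theorem 1 applies. ∎

### C.2 Proof of Theorem 4

We first bound the covariance of the gradients of separated neurons. Diagonal dominance of high-order Hermite terms is a standard technique for neural tangent kernels (see Nguyen et al., 2021).

**Lemma 2.** *Let $u_1,\dots,u_l$, with $l\le k$, be unit vectors with $1-\langle u_i,u_j\rangle^2\ge\rho^2$ for $i\ne j$. If $z_j\perp u_j$ for each $j$ and $x\sim\mathcal N(0,I_d)$, then*

$$\mathbb E\Big(\sum_j\langle z_j,x\rangle\mathbf 1_{\langle u_j,x\rangle>0}\Big)^2\ge\frac{c\rho}{\sqrt{\ln(14k)}}\sum_j|z_j|^2 .$$

*Proof.* Expand $\mathbf 1_{s>0}=\sum_q\nu_qh_q(s)$ in orthonormal Hermite polynomials. The Gaussian orthant formula gives

$$\sum_q\nu_q^2t^q=\frac14+\frac{\arcsin t}{2\pi},$$

so $\nu_q^2\ge cq^{-3/2}$ for odd $q$.

Since $z_j\perp u_j$, the variable $Y_{j,q}=\langle z_j,x\rangle h_q(\langle u_j,x\rangle)$ lies in the Gaussian chaos of order $q+1$ and has second moment $|z_j|^2$. Different orders are orthogonal, so the left side of the lemma equals

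$$\sum_q\nu_q^2\,\mathbb E\Big(\sum_jY_{j,q}\Big)^2 .$$

For $i\ne j$, $q\ge1$ and $t=\langle u_i,u_j\rangle$, Wick's formula gives

$$\mathbb E[Y_{i,q}Y_{j,q}]=\langle z_i,z_j\rangle t^q+q\langle z_i,u_j\rangle\langle u_i,z_j\rangle t^{q-1}.$$

Let $y=1-t^2\ge\rho^2$. Then $|\langle z_i,u_j\rangle|\le|z_i|\sqrt y$, and likewise with $i$ and $j$ exchanged. Therefore

$$|\mathbb E[Y_{i,q}Y_{j,q}]|\le(1+qy)e^{-(q-1)y/2}|z_i||z_j|\le7e^{-q\rho^2/4}|z_i||z_j| .$$

For $q\ge q_0=4\rho^{-2}\ln(14k)$, this is at most $|z_i||z_j|/(2k)$. For these $q$ we get $\mathbb E(\sum_jY_{j,q})^2\ge\frac12\sum_j|z_j|^2$. Finally, $\sum_{q\ge q_0}\nu_q^2\ge cq_0^{-1/2}$. ∎

**Locations and claims.** A location is a pair $(\theta,s)$, where $\theta$ is rational and $s$ is a live neuron of $\theta$. It is far from a sequence if the line of $u_s$ is at distance more than $\rho$ from the line of each term. Let $P_s$ be the orthogonal projection on $u_s^\perp$, and set

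$$g_{\theta,s}=\frac{P_s\nabla_{u_s}G(\theta)}{c_s}=\frac1M\sum_i\big(f_\theta(x_i)-f_0(x_i)-\xi_i\big)\mathbf 1_{\langle u_s,x_i\rangle>0}\,P_sx_i .$$

Almost surely no $x_i$ lies on a rational hyperplane, so this formula holds at all locations simultaneously.

For each live neuron of $\hat\theta$, make the claim with location $(\hat\theta,s)$ and value

$$-\frac{1-w}{wc_s}P_s\nabla_{u_s}F(\hat\theta).$$

Under (5), all these claims are correct.

**Unpredictability.** Take $A=e(6/\delta)^4$ and $p=(e/A)^{(d-1)/2}\le(\delta/6)^2$. Then $\kappa\le CB/d$ and $kd\le d+CB$.

Consider $l\le k$ locations with pairwise $\rho$-separated lines, unit directions $u_j$ and projections $P_j$. Define

$$\Phi(x)=\big(\mathbf 1_{\langle u_j,x\rangle>0}P_jx\big)_{j\le l}\in\bigoplus_ju_j^\perp,$$

a space of dimension $n=l(d-1)$. The stacked vectors $g$ equal $-\frac1M\sum_i\xi_i\Phi(x_i)$ plus a function of the inputs alone.

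By Lemma 2, $\mathbb E\Phi\Phi^\top\succeq2\gamma I$ with $\gamma=c\bar\rho$. The map $\Phi$ is positively homogeneous, and $|x|$ is independent of $x/|x|$. Restricting to $|x|^2\le6d$ therefore multiplies the second-moment matrix by

$$\frac{\mathbb E[|x|^2\mathbf 1_{|x|^2\le6d}]}d\ge1-\frac{\mathbb E|x|^4}{6d^2}\ge\frac12 .$$

On this event $|\Phi|^2\le6kd$. The moment hypothesis of Lemma 1 thus holds with $K=6kd$.

With a large enough constant, (6) gives

$$M\ge\frac{4A^2K}\gamma\qquad\text{and}\qquad Ml\eta^2\le\frac{\gamma n}{4A^2}.$$

Apply Lemma 1 with $m=M$ to $\sqrt M$ times the stacked vectors. It bounds by $2p^l$ the probability that all $l$ vectors $g$ are within $\eta$ of prescribed values. This gives (3), and Theorem 1 applies. ∎

### C.3 Proof of Theorem 5

A location is a pair $(\theta,s)$, where $\theta$ is rational and $s$ indexes a parameter. Let $\psi_{\theta,s}=\partial_sf_\theta$ and $g_{\theta,s}=\partial_sG(\theta)$. Up to an additive constant,

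$$g_{\theta,s}=-\frac1M\sum_i\xi_i\,\psi_{\theta,s}(x_i).$$

In an accurate run, the coordinates of (2) give correct claims at all locations $(\hat\theta,s)$.

Let $p=(\delta/6)^2$ and $R=\eta\sqrt M/p$. A location is far from a sequence if its function $\psi$ is at $\|\cdot\|_M$-distance more than $R$ from the span of the functions of that sequence.

Take a sequence in which each term is far from its predecessors, and any subsequence of it. Given its predecessors in the subsequence, each $g$ is Gaussian with standard deviation greater than $R/\sqrt M$. It falls in a prescribed interval of length $2\eta$ with conditional probability at most $\eta\sqrt M/R=p$. This gives (3).

Let $V$ be the span of the functions of the returned locations. Theorem 1 gives $\dim V\le\kappa\le CB$ and the stated probability bound. ∎
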